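# Sharp Separability of Diffusion and Small Jumps in High-Frequency CIR Models: A Phase Transition at the Boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a CIR process with additive, positive, stable-like jumps of activity index $\alpha\in(0,1)$, observed at $n$ equidistant times on a fixed interval. The separability of jumps from diffusion is governed by an explicit resolution curve, of order $\sqrt{\Delta_n\log n}$ in the interior of the state space and of order $\Delta_n\log n$ at the origin. This produces a phase transition in the Feller index $\delta$. For $\delta>\alpha/2$, the index $\alpha$ is estimated at the rate $(n/\log n)^{\alpha/4}$ known from models with nondegenerate volatility. For $\delta<\alpha/2$, on the event that the path reaches zero, the rate improves polynomially to $(n/\log n)^{(\alpha-\delta)/2}$, and the Fisher information is an explicit multiple of the local time at zero. For $\delta=\alpha/2$, the gain on that event is $(\log n)^{3/2}$. One estimator, which uses no knowledge of the parameters or of the regime, satisfies a feasible central limit theorem in all cases. When the jumps are exactly stable, we prove local asymptotic mixed normality and show that this estimator attains the local minimax bound, including the constant.

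## 1 Introduction

Square-root diffusions are standard models for interest rates, variances and default intensities. The CIR process of Cox et al. (1985) is the member of the CKLS family (Chan et al., 1992) with elasticity $1/2$. Its volatility vanishes at the origin, and it can reach the origin when the Feller condition fails. This case is common in practice: the test cases of Andersen (2008), for example, include a Feller index of $0.04$.

High-frequency methods distinguish jumps from diffusion by their size, a diffusion increment being of order $\sqrt{\Delta_n}$. This principle underlies the procedures of Barndorff-Nielsen and Shephard (2004), Lee and Mykland (2008) and Mancini (2009). Barick (2026) applies it to CIR and CKLS models with additive jumps of fixed magnitude, comparing robustly standardized residuals with a Gumbel threshold. That paper is our starting point. We ask how small a jump can be and still be separated, and what the separable jumps reveal about the jump mechanism.

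The benchmark for the second question is the estimation of the Blumenthal–Getoor index $\alpha$. Aït-Sahalia and Jacod (2009) introduced counting estimators. They later computed the Fisher information in Lévy models with a Brownian part (Aït-Sahalia and Jacod, 2012), which points to the rate $n^{\alpha/4}$ up to logarithms. Reiß (2013) and Bull (2016) came arbitrarily close to this exponent, and Mies (2020) obtained the rate $(n/\log n)^{\alpha/4}$ for Lévy processes. Bayraktar and Clément (2025) proved local asymptotic normality for the prototype Lévy model and attained its rate for stochastic differential equations. The rate is slow because a nondegenerate Brownian component hides the jumps smaller than about $\sqrt{\Delta_n\log n}$.

These results do not describe what can be learned while the volatility is close to zero. A CIR path spends little time there, but during that time much smaller jumps are visible. We show that this effect can dominate. Throughout, the horizon is fixed, the jumps are positive and stable-like with $\alpha<1$, and $\delta$ is the Feller index.

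- We identify the resolution curve between separable and inseparable jumps, with its constant.
- If $\delta<\alpha/2$ and the path reaches zero, then $\alpha$ is estimable at rate $(n/\log n)^{(\alpha-\delta)/2}$. The exponent approaches twice the classical one as $\delta\downarrow0$. This happens although the volatility is strictly positive at every observation time after the initial one.
- We construct an estimator that adapts to the three regimes. For exactly stable jumps we prove that it is efficient, even among estimators that know the drift and the volatility.

Several ingredients are borrowed. The Poisson decomposition of square-root processes goes back to Pitman and Yor (1982), and Jin et al. (2019) use a related decomposition for the CIR process with jumps. The zero set of such processes was studied by Foucart and Uribe Bravo (2014), and drift estimation from a continuous record by Barczy et al. (2018). Our pilot estimators are variants of those of Mancini (2009) and Aït-Sahalia and Jacod (2009). Matching tail statistics to their exact expectations in a working model follows Mies (2020).

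Section 2 presents the model and two structural facts. Section 3 states the detection rule, the estimator and the main theorems. Section 4 concludes, and the Appendix contains the proofs.

## 2 Theoretical Background and Illustration

Consider
$$
dX_t=(\beta_1-\beta_2X_t)\,dt+\sigma\sqrt{X_t}\,dW_t+dJ_t,\qquad X_0=x_0\ge0. \tag{1}
$$
The process is observed at $t_i=i\Delta_n$, $0\le i\le n$, where $\Delta=\Delta_n=T/n$ and $T$ is fixed. Write $\Delta_i^nX=X_{t_i}-X_{t_{i-1}}$. The following condition is in force throughout.

**Assumption 1.** We have $\beta_1>0$, $\sigma>0$ and $\beta_2\in\mathbb R$. The process $J$ is a driftless subordinator, independent of $W$, with Lévy density $c\,y^{-1-\alpha}\omega(y)$. Here $c>0$, $\alpha\in(0,1)$, and $\omega$ is a positive function with
$$
\int_0^\infty\big(\sqrt{\omega(y)}-1\big)^2y^{-1-\alpha}dy<\infty .
$$

The stable case is $\omega\equiv1$. Tempered stable and inverse Gaussian subordinators are included. Put
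$$
\delta=\frac{2\beta_1}{\sigma^2},\qquad \theta=(\log c,\alpha)^\top,\qquad \kappa_t=\frac{\sigma^2}{2}\int_0^te^{-\beta_2t'}dt' .
$$
The Feller condition is $\delta\ge1$. The next statement is standard (Duffie et al., 2003; Fu and Li, 2010).

**Result 1.** Equation (1) has a unique nonnegative strong solution, which is a Feller process. If $\Phi$ is the Laplace exponent of $J$ and $\lambda_t=\lambda e^{-\beta_2t}/(1+\lambda\kappa_t)$, then
$$
E_xe^{-\lambda X_t}=(1+\lambda\kappa_t)^{-\delta}\exp\Big\{-x\lambda_t-\int_0^t\Phi(\lambda_{t'})\,dt'\Big\}. \tag{2}
$$

### 2.1 Exact Contamination Structure and Boundary Local Time

Robust methods view jumps as occasional contamination of a diffusion. In model (1) this view is exact, even though every sampling interval contains infinitely many jumps.

**Proposition 1.** *Let $\omega\equiv1$ and $0<t\le T$. Set $u=xe^{-\beta_2t}/\kappa_t$ and $\varepsilon=ct\kappa_t^{-\alpha}$. Given $X_0=x$, the variable $X_t/\kappa_t$ has the law of $Z=G+S$, where:*

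- *$G$ is gamma distributed with shape $\delta+N$, and $N$ is Poisson with mean $u$;*
- *$S=\sum_j\xi_j$ is the sum of the points of an independent Poisson process on $(0,\infty)$ with intensity $\Pi(w)=\varepsilon w^{-1-\alpha}K(w)$, where $K(w)\asymp w\wedge1$ is given in (A.1).*

*In particular, $\int\Pi$ is finite and of order $t^{1-\alpha}$.*

Let $\Omega_0=\{\inf_{t\le T}X_t=0\}$.

**Proposition 2.** *If $\delta<1$, the limit in probability*
$$
L_t=\lim_{\eta\downarrow0}\ \delta\eta^{-\delta}\int_0^t\mathbf 1\{X_{t'}\le\eta\}\,dt'
$$
*exists and has a continuous version. Moreover $\{L_T>0\}=\Omega_0$ almost surely. This event has positive probability, and it has probability one if $x_0=0$.*

A rough calculation shows where the transition should lie. The time spent near a small level $x$ is about $L_Tx^{\delta-1}dx$. Jumps exceeding the local noise $\sqrt{x\Delta}$ arrive at a rate of order $(x\Delta)^{-\alpha/2}$. The product is integrable at zero exactly when $\delta>\alpha/2$.

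## 3 Proposed Jump Test and Activity Estimator

Define the *resolution curve* $r_n$ by
$$
\ell_n(x)=\log n+\frac\alpha2\log\{\Delta(x+\Delta)\},\qquad h_n(x)=\frac{\sigma^2\Delta}{2}\ell_n(x),\qquad r_n(x)=2\sqrt{xh_n(x)}+h_n(x). \tag{3}
$$
With $e_n=\Delta\log n$, we have $r_n(x)\sim\sigma\sqrt{(2-\alpha)xe_n}$ for fixed $x>0$, whereas $r_n(0)\sim(1-\alpha)\sigma^2e_n/2$.

Let $\mathcal J_n$ be the set of indices $i$ such that $J$ has a jump larger than $r_n(X_{t_{i-1}})$ in $(t_{i-1},t_i]$. With $\phi(y)=(1,-\log y)^\top$, the information about $\theta$ carried by these jumps is
$$
\mathbf I_n=\sum_{i=1}^n\mathbf i_n(X_{t_{i-1}}),\qquad \mathbf i_n(x)=\Delta\int_{r_n(x)}^\infty\phi(y)\phi(y)^\top c\,y^{-1-\alpha}dy .
$$
The information about $\alpha$ when $c$ is unknown is $\mathcal I_n=1/(\mathbf I_n^{-1})_{22}$.

The normalization depends on the regime.

| Regime | $N_n$ | $y_n$ | $\chi_n$ |
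|---|---|---|---|
| (i) $\delta<\alpha/2$ | $e_n^{\delta-\alpha}$ | $e_n$ | $1$ |
| (ii) $\delta=\alpha/2$ | $e_n^{-\alpha/2}\log n$ | $1$ | $\log n$ |
| (iii) $\delta>\alpha/2$ | $e_n^{-\alpha/2}$ | $e_n^{1/2}$ | $1$ |

Set
$$
a_n=N_n\chi_n^2,\qquad A_n=N_n^{-1/2}\begin{pmatrix}1&\chi_n^{-1}\log y_n\\0&\chi_n^{-1}\end{pmatrix}.
$$

**Theorem 1 (Phase transition).** *There is a random matrix $\Sigma$ such that, in probability,*
$$
A_n^\top\mathbf I_nA_n\to\Sigma,\qquad |\mathcal J_n|/N_n\to\Sigma_{11},\qquad \mathcal I_n/a_n\to\mathcal I .
$$
*The limit $\mathcal I$ is as follows, where $B$ is the beta function and $\psi_1$ the trigamma function.*

*(i) If $\delta<\alpha/2$, then*
$$
\mathcal I=\frac c\alpha\Big(\frac{(1-\alpha)\sigma^2}{2}\Big)^{\delta-\alpha}2^{1-2\delta}B(2\delta,\alpha-2\delta)\,\{\psi_1(\alpha-2\delta)-\psi_1(1+\alpha)\}\,L_T .
$$

*(ii) If $\delta=\alpha/2$, then, with $m_k=\int_{1/2}^1z^k(1-\alpha z)^{-\alpha/2}dz$,*
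$$
\mathcal I=\frac{2c}{\alpha}(2\sigma^2)^{-\alpha/2}\Big(m_2-\frac{m_1^2}{m_0}\Big)L_T .
$$

*(iii) If $\delta>\alpha/2$, then, with $V_k=\int_0^TX_t^{-\alpha/2}(\log X_t)^kdt$,*
$$
\mathcal I=\frac c\alpha\{(2-\alpha)\sigma^2\}^{-\alpha/2}\Big\{\frac{V_0}{\alpha^2}+\frac14\Big(V_2-\frac{V_1^2}{V_0}\Big)\Big\}.
$$

*In (iii), $\Sigma$ is almost surely positive definite. In (i) and (ii), it is positive definite on $\Omega_0$ and zero on $\Omega_0^c$. For every $\delta$, the conclusions of (iii), with the normalization of (iii), hold on $\Omega_0^c$.*

The detection rule uses pilot estimators. With $C_n(y)=\#\{i:\Delta_i^nX>y\}$, let
$$
\hat\sigma^2=\frac{\sum_i\min\{(\Delta_i^nX)^2,\Delta\log^2n\}}{\Delta\sum_iX_{t_{i-1}}},\qquad
\tilde\alpha=\log_2\frac{C_n(n^{-1/4})}{C_n(2n^{-1/4})},\qquad
\tilde c=\frac{\tilde\alpha\,C_n(n^{-1/4})}{T\,n^{\tilde\alpha/4}},
$$
and $\tilde\theta=(\log\tilde c,\tilde\alpha)^\top$. Round $\hat\sigma^2$ and $\tilde\alpha$ down to multiples of $1/\log n$, obtaining $\check\sigma^2$ and $\check\alpha$. Let $\check\ell_n$ be $\ell_n$ with $\check\alpha$ in place of $\alpha$. The detected set is
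$$
\hat{\mathcal J}_n=\Big\{i:\sqrt{X_{t_i}}-\sqrt{X_{t_{i-1}}}>\sqrt{\bar h(X_{t_{i-1}})}\Big\},\qquad
\bar h(x)=\frac{\check\sigma^2\Delta}{2}\big\{\check\ell_n(x)+(\log n)^{2/3}\big\}. \tag{4}
$$
Here and below, quantities that are undefined on an event of vanishing probability are set arbitrarily there.

For $\eta\in(0,1)$, let $\mathcal J_n^\eta$ be the set of indices $i$ whose interval contains a jump with size in $(\eta\, r_n(X_{t_{i-1}}),r_n(X_{t_{i-1}})]$.

**Theorem 2 (Sharp separability).**

*(a) The detected set satisfies $|\hat{\mathcal J}_n\,\triangle\,\mathcal J_n|/|\mathcal J_n|\to0$ in probability.*

*(b) For each $\eta\in(0,1)$, we have $|\mathcal J_n^\eta|/|\mathcal J_n|\to\eta^{-\alpha}-1$ in probability. Nevertheless, any index sets $\mathcal S_n$ computed from the observations, even with knowledge of all parameters, satisfy*
$$
|\mathcal S_n\cap\mathcal J_n^\eta|=o_p\big(|\mathcal S_n|+|\mathcal J_n|\big).
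$$

Thus all but a vanishing fraction of the jumps above the curve are found. No list of comparable length contains a positive fraction of the jumps just below it.

We turn to estimation. Put $Y_i=\phi(\Delta_i^nX)$ for $i\in\hat{\mathcal J}_n$, and $Y_i=0$ otherwise. The *working model* is (1) with $\beta_2=0$ and $\omega\equiv1$, parametrized by $(\theta,\sigma,\delta)$. Let $\mathbf m(x;\theta,\sigma,\delta)$ be the expectation of $Y_i$ given $X_{t_{i-1}}=x$ in this model, with the function $\bar h$ held fixed. It can be evaluated from Proposition 1.

Near zero this expectation is sensitive to $\delta$, which we therefore estimate too. Let $\mathcal B_n=\{i:X_{t_{i-1}}\le\Delta\}$. If $|\mathcal B_n|<\log^3n$, put $\hat\delta(\theta')=1$. Otherwise let $\hat\delta(\theta')$ be the solution $\delta'$ of
$$
\sum_{i\in\mathcal B_n}\Big\{e^{-X_{t_i}/\Delta}-E^{\theta',\hat\sigma,\delta'}_{X_{t_{i-1}}}e^{-X_\Delta/\Delta}\Big\}=0. \tag{5}
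$$
The expectation is taken in the working model. The solution is explicit, because by (2) $\delta'$ enters only through the factor $(1+\hat\sigma^2/2)^{-\delta'}$.

Finally, let $\hat\theta_n=(\log\hat c_n,\hat\alpha_n)^\top$ be the root of
$$
\mathbf F_n(\theta')=\sum_{i=1}^n\big\{Y_i-\mathbf m(X_{t_{i-1}};\theta',\hat\sigma,\hat\delta(\theta'))\big\} \tag{6}
$$
in the ball $|\theta'-\tilde\theta|\le(\log n)^{-2}$. Let $\hat{\mathcal I}_n$ be the sum of squared deviations of the numbers $\log\Delta_i^nX$, $i\in\hat{\mathcal J}_n$, from their mean.

**Theorem 3 (Adaptive estimation).** *With probability tending to one, the root exists and is unique. For every $\delta>0$,*
$$
\hat{\mathcal I}_n/\mathcal I_n\xrightarrow{P}1,\qquad \sqrt{\hat{\mathcal I}_n}\,(\hat\alpha_n-\alpha)\to\mathcal N\quad\text{stably in law},
$$
*where $\mathcal N$ is standard normal and independent of $(W,J)$.*

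Theorems 1 and 3 give the rates at once.

**Corollary 1.** *The exact order of $\hat\alpha_n-\alpha$ is*
$$
\begin{cases}
(\log n/n)^{(\alpha-\delta)/2}&\text{on }\Omega_0,\text{ if }\delta<\alpha/2,\\
(\log n/n)^{\alpha/4}(\log n)^{-3/2}&\text{on }\Omega_0,\text{ if }\delta=\alpha/2,\\
(\log n/n)^{\alpha/4}&\text{in all other cases.}
\end{cases}
$$

For the optimality statement, let $P^n_\theta$ be the law of the observations when $\omega\equiv1$ and $(\beta_1,\beta_2,\sigma,x_0)$ is fixed and known. Let $\mathbf S_n$ be the score at $\theta$. The quantities $A_n,a_n,\Sigma,\mathcal I$ are those of the regime to which $(\delta,\alpha)$ belongs.

**Theorem 4 (Local asymptotic mixed normality and efficiency).** *Let $\omega\equiv1$. For every bounded sequence $v_n\in\mathbb R^2$,*
$$
\log\frac{dP^n_{\theta+A_nv_n}}{dP^n_\theta}=v_n^\top A_n^\top\mathbf S_n-\tfrac12v_n^\top\Sigma v_n+o_p(1),
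$$
*and $A_n^\top\mathbf S_n$ converges stably to a centered mixed normal vector with covariance $\Sigma$. For an estimator $\alpha_n^*$ and $t,H>0$, put*
$$
\pi_n(\alpha_n^*,H)=\inf_{|v|\le H}P^n_{\theta+A_nv}\Big(\sqrt{a_n}\,\big|\alpha_n^*-(\theta+A_nv)_2\big|\le t\Big).
$$
*Then, for every sequence of estimators and every $H'>0$,*
$$
\lim_{H\to\infty}\limsup_n\pi_n(\alpha_n^*,H)\ \le\ P\big(|\mathcal N|\le t\sqrt{\mathcal I}\big)\ \le\ \liminf_n\pi_n(\hat\alpha_n,H').
$$

**Remark 1.** In regimes (i) and (ii), the limiting information is zero on $\Omega_0^c$. The faster rates are therefore available only on the event that the path reaches zero. In these two regimes, Theorem 4 makes no claim about optimality at the slower rate on $\Omega_0^c$.

## 4 Conclusion

In the CIR model with positive stable-like jumps of index $\alpha<1$, the scale $\sqrt{\Delta_n}$ is not the limit of jump detection. That limit is the curve (3), which falls to order $\Delta_n\log n$ at the origin. When $\delta<\alpha/2$ and the path reaches zero, a vanishing fraction of the sample carries asymptotically all the information about the activity index. The rate of estimation then improves by a power of $n$.

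The lower bound is proved for exactly stable jumps, while Theorems 1–3 hold under Assumption 1. The proofs use the affine structure and do not cover other CKLS elasticities. The results are asymptotic, and we have not studied finite-sample behavior.

## A Appendix

### A1 Conventions

By Assumption 1 and Sato (1999, Theorem 33.1), the law of $(W,J)$ on $[0,T]$ is equivalent to its law when $\omega\equiv1$. An equivalent change of measure preserves null sets, convergence in probability and stable convergence. We therefore take $\omega\equiv1$ in all proofs.

Paths are bounded on $[0,T]$, so it suffices to argue on $\{\sup_{t\le T}X_t<\bar x\}$ for arbitrary $\bar x>x_0$. The factor $\mathbf 1\{X_{t_{i-1}}\le\bar x\}$ is understood in all sums. One-step estimates are uniform in $x\in[0,\bar x]$ and in $(\theta,\sigma,\delta,\beta_2)$ ranging over compact parameter sets.

We write $a\lesssim a'$ for $a\le Ca'$, and $a\preceq a'$ for $a\le C(\log n)^Ca'$. The letter $b$ denotes a small positive constant, and $E_{i-1}$ is conditional expectation given the past at $t_{i-1}$.

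Two standard tools are used repeatedly. The first is the Mecke formula
$$
E\sum_jf(\xi_j)F(Z)=\int f(w)\,EF(Z+w)\,\Pi(w)\,dw .
$$
The second is that a sum of martingale differences tends to zero in probability on any event on which the sum of its conditional variances does.

### A2 The transition law

**Proof of Proposition 1.** Replace $\lambda$ by $\lambda/\kappa_t$ in (2). The factors not involving $\Phi$ form the Laplace transform of $G$. We have $\Phi(\lambda)=c\,\Gamma(1-\alpha)\lambda^\alpha/\alpha$. Euler's beta integral gives, for $\varsigma>0$,
$$
\Big(\frac{\lambda}{1+\varsigma\lambda}\Big)^\alpha=\frac1{\Gamma(\alpha)\Gamma(1-\alpha)}\int_0^{1/\varsigma}\frac{\lambda}{\lambda+y}\,y^{\alpha-1}(1-\varsigma y)^{-\alpha}dy .
$$
Also $\lambda/(\lambda+y)=\int_0^\infty(1-e^{-\lambda w})ye^{-yw}dw$. After the substitution $\varsigma=\kappa_{t'}/\kappa_t$, the integral in (2) becomes $\int(1-e^{-\lambda w})\Pi(w)dw$, with
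$$
K(w)=E\,k(\Gamma_{1+\alpha}/w),\qquad k(y)=\int_0^{1\wedge y^{-1}}a(\varsigma)(1-\varsigma y)^{-\alpha}d\varsigma. \tag{A.1}
$$
Here $\Gamma_{1+\alpha}$ is a gamma variable with shape $1+\alpha$, and
$$
a(\varsigma)=\frac{2\kappa_t}{\sigma^2t}\{1-\varsigma(1-e^{-\beta_2t})\}^{\alpha-1}.
$$
The function $\log a$ and its derivatives in $\alpha$ and $\beta_2$ are $O(t)$. Hence $k(y)\asymp(1+y)^{-1}$. Since $E\,\Gamma_{1+\alpha}^{-1}<\infty$, this gives $K(w)\asymp w\wedge1$. ∎

We also have $k(y)=1+O(y+t)$ and $|\partial_\alpha\log k(y)|\lesssim(y\wedge1)+t$. The gamma scores $\log\Gamma_{1+\alpha}-E\log\Gamma_{1+\alpha}$ and $1+\alpha-\Gamma_{1+\alpha}$ are centered, so differentiating (A.1) yields
$$
\begin{gathered}
K(w)=1+O(w^{-1}+t),\qquad |\partial_\alpha\log K|\lesssim(w^{-1}\wedge1)+t,\\
|w\,\partial_w\log K|\lesssim1,\qquad |\partial_{\beta_2}\log K|\lesssim t .
\end{gathered}\tag{A.2}
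$$

The density of $G$ is
$$
p_0(z)=z^{\delta-1}e^{-u-z}\mathsf B(uz),\qquad \mathsf B(y)=\sum_{j\ge0}\frac{y^j}{j!\,\Gamma(j+\delta)} .
$$
The standard asymptotics of modified Bessel functions give $\mathsf B(y)\asymp(1+y)^{1/4-\delta/2}e^{2\sqrt y}$ and $y\mathsf B'(y)/\mathsf B(y)=\sqrt y+O(1)$.

Put $d=d(z)=|\sqrt z-\sqrt u|$. The quantities $1+\sqrt{uz}$ and $1\vee z$ agree up to a factor $C(1+d)^2$. Therefore
$$
(1+d)^{-C}\lesssim\frac{p_0(z)}{z^{-1/2}(z\wedge1)^{\delta-1/2}e^{-d^2}}\lesssim(1+d)^C,\qquad P\{d(G)>y\}\lesssim(1+y)^Ce^{-y^2}, \tag{A.3}
$$
$$
z\,\partial_z\log p_0=\sqrt{uz}-z+O(1),\qquad u\,\partial_u\log p_0=\sqrt{uz}-u+O(1). \tag{A.4}
$$
We denote the law of $S$ by $\mu$, and the density of $Z$ by $p=p_0*\mu$.

### A3 Occupation of the boundary

**Lemma 1.** *Let $\delta<1$. Let $f_n$ vanish outside $[0,\bar x]$ and satisfy $\Delta\|f_n\|_\infty\to0$. Suppose that the measures $f_n(y)y^{\delta-1}dy$ have bounded variation, that their total mass tends to $m$, and that their variation outside each neighborhood of zero tends to zero. Then $\Delta\sum_{t_i\le t}f_n(X_{t_{i-1}})\to mL_t$ in $L^2$ for each $t\le T$.*

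**Proof of Proposition 2 and Lemma 1.** On $(0,\infty)$ the law $\mu$ has a density, and the Mecke formula gives
$$
w\mu(w)\le\sup_{w'\le w}w'\Pi(w')\lesssim w^{1-\alpha}\wedge1 .
$$
For $z\le1$, (A.3) then gives $p(z)=e^{-\int\Pi}p_0(z)+O(z^{\delta-\alpha})$. For $z>1$, splitting the convolution at $z/2$ gives $p(z)\lesssim z^{-1/2}$.

In the original units, the transition density of $X$ therefore satisfies, for $y\le\bar x$,
$$
\frac{p_t(x,y)}{y^{\delta-1}}\lesssim t^{-\gamma},\qquad \lim_{y\downarrow0}\frac{p_t(x,y)}{y^{\delta-1}}=q_t(x):=\frac{e^{-u-\int\Pi}}{\Gamma(\delta)\kappa_t^\delta},
$$
where $\gamma=\delta\vee\frac12<1$. The convergence is locally uniform in $t>0$ and $x\ge0$, and the limit is continuous.

Take two sequences $f_n,f_n'$ whose measures behave as in the lemma, with limiting masses $m,m'$. For $0<t'<t''$, the Markov property gives
$$
E f_n(X_{t'})f'_n(X_{t''})\to mm'\,q_{t'}(x_0)\,q_{t''-t'}(0),
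$$
locally uniformly. The left side is bounded by $C\{t'(t''-t')\}^{-\gamma}$, which is integrable.

Consequently the product of two time integrals, of two Riemann sums, or of one of each has expectation tending to
$$
2mm'\iint_{0<t'<t''<t}q_{t'}(x_0)\,q_{t''-t'}(0)\,dt'dt'' .
$$
The diagonal terms of the sums, and the term at time zero, contribute $O(\Delta\|f_n\|_\infty)$. Expanding squares shows that the integrals defining $L_t$ are Cauchy in $L^2$ and that the Riemann sums converge to $mL_t$.

The same formula, restricted to subintervals, shows that the expected sum of squared increments of $L$ over a partition vanishes with the mesh. So the nondecreasing process $L$ has a continuous version.

Next, $EL_t=\int_0^tq_{t'}(x_0)dt'>0$. If $x_0=0$, then $EL_t^2\le2(EL_t)^2$, so $P(L_t>0)\ge\frac12$ for every $t>0$. By Blumenthal's zero–one law, $L_t>0$ for all $t>0$ almost surely.

For general $x_0$, let $\tau$ be the limit of the entrance times into $[0,\eta]$ as $\eta\downarrow0$. On $\Omega_0$ we have $\tau\le T$, and $X_\tau=0$ by quasi-left-continuity. Since $X_T>0$ almost surely, $\tau<T$ there. The strong Markov property gives $L_T>0$ on $\Omega_0$. Clearly $L_T=0$ on $\Omega_0^c$. ∎

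Since $X_t/\kappa_t$ stochastically dominates a gamma variable with shape $\delta$, we also have
$$
EX_t^{-q}\lesssim t^{-q}\qquad(0<q<\delta). \tag{A.5}
$$

**Proof of Theorem 1.** The entries of $A_n^\top\mathbf I_nA_n$ are $\Delta\sum_if_n(X_{t_{i-1}})$, where, for $k=0,1,2$,
$$
f_n(x)=\frac{c}{\alpha N_n}\,r_n(x)^{-\alpha}\,E\Big(-\frac{\log(r_n(x)/y_n)+\mathsf E/\alpha}{\chi_n}\Big)^k
$$
and $\mathsf E$ is standard exponential. On $[0,\bar x]$ we have $r_n(x)\asymp\sqrt{xe_n}+e_n$, so $\Delta\|f_n\|_\infty\to0$. The ratio $\mathcal I_n/a_n$ is the Schur complement of the $(1,1)$ entry. It is thus a total mass multiplied by a variance.

*(i)* Put $h=(1-\alpha)\sigma^2e_n/2$ and $x=hz^2/4$. Then $r_n(x)/h\to1+z$. By dominated convergence, Lemma 1 applies, and the limiting measure in the variable $z$ is
$$
\frac c\alpha\Big(\frac{(1-\alpha)\sigma^2}2\Big)^{\delta-\alpha}2^{1-2\delta}z^{2\delta-1}(1+z)^{-\alpha}dz .
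$$
We have $\int_0^\infty z^{2\delta-1}(1+z)^{-\alpha}dz=B(2\delta,\alpha-2\delta)$. Differentiating its logarithm twice in $\alpha$ shows that $\log(1+z)$ has variance $\psi_1(\alpha-2\delta)-\psi_1(\alpha)$ under the normalized measure. Add the variance $\alpha^{-2}$ of $\mathsf E/\alpha$, and use $\psi_1(\alpha)-\alpha^{-2}=\psi_1(1+\alpha)$.

*(ii)* Put $x=n^{1-2z}$ with $z\in(\frac12,1)$. Then $r_n(x)^2\sim2\sigma^2xe_n(1-\alpha z)$ and $-\log r_n(x)/\log n\to z$. The ranges $x<1/n$ and $1<x\le\bar x$ have vanishing mass. By bounded convergence, Lemma 1 applies with limiting measure $(2c/\alpha)(2\sigma^2)^{-\alpha/2}(1-\alpha z)^{-\alpha/2}dz$.

*(iii)* Here $r_n(x)/y_n\to\sigma\sqrt{(2-\alpha)x}$ locally uniformly on $(0,\infty)$. Riemann approximation proves the claim on $\Omega_0^c$ for every $\delta$. If $\delta>\alpha/2$, choose $\alpha/2<q'<q<\delta\wedge1$. Then $|f_n(x)|\lesssim x^{-q'}$. By (A.5), the terms with $i\ge2$ and $X_{t_{i-1}}\le\eta$ have total expectation $O(\eta^{q-q'})$. The same holds for the limiting integral, so convergence holds on the whole space.

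The limiting variances are positive, which gives the statements on definiteness. Finally, the compensator of $|\mathcal J_n|$ is $(1+o(1))(\mathbf I_n)_{11}$, and it bounds the sum of the conditional variances. Hence $|\mathcal J_n|/N_n\to\Sigma_{11}$. ∎

In the proofs of Theorems 2 and 3 in regimes (i) and (ii), we argue separately on $\Omega_0$ and $\Omega_0^c$. On $\Omega_0^c$ we use the normalization of (iii), and localize further by inserting $\mathbf 1\{X_{t_{i-1}}\ge1/\bar x\}$. The matrix $\Sigma$ is then positive definite on the event considered.

### A4 What one increment reveals

Take $t=\Delta$ and write
$$
\kappa=\kappa_\Delta,\qquad s=\sqrt{1+u},\qquad \ell=\ell_n(x),\qquad R=r_n(x)/\kappa,\qquad \rho=\varepsilon R^{-\alpha}.
$$
Thus $s$ is the order of the standard deviation of $G$. From the definitions,
$$
\begin{gathered}
\ell\asymp\log n,\qquad R\sim2\sqrt{u\ell}+\ell,\qquad \sqrt{\log n}\lesssim R/s\lesssim\log n,\\
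n^{\alpha/2-1}\lesssim e^{-\ell}\asymp\varepsilon s^{-\alpha}\preceq\rho\lesssim\varepsilon\asymp n^{\alpha-1}.
\end{gathered}\tag{A.6}
$$
Fix $\iota>0$ with $8\iota\le\alpha\wedge(1-\alpha)$, and define
$$
\|f\|=\sup_{w>0}\frac{|f(w)|}{\max(w/R,R/w)^\iota},\qquad I(f)=\sum_jf(\xi_j)-\int f\,\Pi .
$$
The first lemma says that the points below the resolution curve carry negligible information.

**Lemma 2.** $\big\|E[I(f\mathbf 1_{(0,R]})\mid Z]\big\|_2^2=o(\rho)\|f\|^2$.

*Proof.* Let $\|f\|=1$ and fix $\eta\in(0,\frac14)$. For $j=1,2$, put $\ell_j=(1-j\eta)\ell$ and $R_j=2\sqrt{u\ell_j}+\ell_j$. Let $f_1,f_2,f_3$ be the restrictions of $f$ to $(0,s]$, $(s,R_2]$ and $(R_2,R]$.

*Step 1: points below the noise level.* By the Mecke formula, $E[I(f_1)\mid Z=z]=(\dot p*\mu)(z)/p(z)$, where
$$
\dot p(z)=\int_0^s\{p_0(z-w)-p_0(z)\}f_1(w)\Pi(w)\,dw .
$$
Note that $|f_1(w)|\preceq(s/w)^\iota$. We claim that
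$$
|\dot p(z)|\preceq\varepsilon s^{-\alpha}e^{Cd(z)}p_0(z). \tag{A.7}
$$

Suppose first that $z\ge\max(2s,u/4)$. Then $s\lesssim\sqrt z$, and (A.4) bounds $|\partial_z\log p_0|$ by $C(1+d(z))/s$ on $[z-s,z]$. Hence $|p_0(z-w)-p_0(z)|\lesssim(w/s)e^{Cd}p_0(z)$. Integrating against $(s/w)^\iota\varepsilon w^{-1-\alpha}$ gives (A.7).

Otherwise $s\lesssim1+d(z)$. Since $\mathsf B$ is increasing, $p_0(z-w)\le e^w(1-w/z)^{\delta-1}p_0(z)$ for $w<z$. Using $\Pi(w)\lesssim\varepsilon w^{-\alpha}$, we get $|\dot p(z)|\preceq\varepsilon s^2e^sp_0(z)$. This again gives (A.7).

By the Cauchy–Schwarz inequality, (A.3) and (A.6),
$$
\int\frac{(\dot p*\mu)^2}{p_0*\mu}\le\int\frac{\dot p^2}{p_0}\preceq\rho^2 .
$$

*Step 2: points hidden by the diffusion tail.* Let $M$ count the points in $(s,R_2]$. Then $EM\preceq\rho$ and $|I(f_2)|\preceq M+\rho$. Let $\mathcal A=\{z:d(z)^2\le\ell_1\}$, an interval with upper endpoint $u+R_1$. The Mecke formula gives
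$$
E[M\mid Z=z]\,p(z)\le\mathbf 1\{z>s\}\sup_{w>s}\Pi(w)\lesssim\mathbf 1\{z>s\}\,e^{-\ell}/s .
$$
For $z\in\mathcal A$ with $z>s$, (A.3) and $p\gtrsim p_0$ give $e^{-\ell_1}/s\preceq p(z)$. So $E[M\mid Z]\preceq e^{-\eta\ell}$ on $\mathcal A$, and
$$
E\big[E[M\mid Z]^2;Z\in\mathcal A\big]\preceq e^{-\eta\ell}\rho .
$$
On the complement, Jensen's inequality gives the bound
$$
E[M^2;M\ge2]+\int_s^{R_2}P(Z+w\notin\mathcal A)\,\Pi(w)\,dw .
$$
The event $Z+w\notin\mathcal A$ requires $S>0$, or $d(G)^2>\ell_1$, or $G-u>R_1-R_2\gtrsim\eta R$. Each of these has probability $O(n^{-b})$, with $b$ depending on $\eta$. Altogether, $\|E[I(f_2)\mid Z]\|_2^2\preceq n^{-b}\rho$.

*Step 3: points near the curve.* We have $\|I(f_3)\|_2^2=\int f_3^2\Pi\lesssim(\eta+o(1))\rho$. Let $n\to\infty$ and then $\eta\downarrow0$. ∎

Call a deterministic threshold *admissible* if, uniformly on $[0,\bar x]$,
$$
\bar h(x)=\tfrac12\sigma^2\Delta\{\ell_n(x)+(\log n)^{2/3}+O(1)\}.
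$$
Admissibility is unaffected by changes of order $1/\log n$ in $(\sigma,\alpha)$. Fix such a threshold, and put
$$
D=Z-x/\kappa,\qquad \bar R=(2\sqrt{x\bar h}+\bar h)/\kappa .
$$
Rule (4) flags the increment when $D>\bar R$. We have $R<\bar R\sim R$ and $x/\kappa=u+O(1)$.

For $v\in\mathbb R^2$, let $g(w)=v^\top\phi(\kappa w)$ and $Y_g=g(D)\mathbf 1\{D>\bar R\}$, so that $Y_g$ represents $v^\top Y_i$. Since $g$ is affine in $\log(w/R)$,
$$
v^\top\mathbf i_n(x)v=\varepsilon\int_R^\infty g^2w^{-1-\alpha}dw\asymp\rho\|g\|^2,\qquad |v|\preceq\|g\|\preceq|v| . \tag{A.8}
$$

**Lemma 3.** *For $1\le q\le4$,*
$$
E\Big|Y_g-\sum_jg(\xi_j)\mathbf 1\{\xi_j>R\}\Big|^q=o(\rho)\|g\|^q .
$$

*Proof.* Let $\|g\|=1$. Let $S_1$ be the sum of the points in $(0,s]$, let $M$ count the points above $s$, and put $D_1=G+S_1-x/\kappa$. By (A.6),
$$
\log Ee^{\ell S_1/s}\le e^\ell\int_0^s(w/s)\Pi(w)dw\lesssim1 .
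$$
Hence $P(S_1>ys)\lesssim e^{-y\ell}$.

If $S_1\le2s$ and $D_1>\bar R$, then $d(G)\ge\sqrt{\bar h/\kappa}-C$. It follows that $d(G)^2\ge\ell+\frac12(\log n)^{2/3}$ for large $n$. Together with (A.3), these bounds give, for a large constant $C$,
$$
P(D_1>\bar R)=o(\rho),\quad P(|D_1|>R/2)\lesssim n^{-b},\quad P(|D_1|>CR)\lesssim n^{-4},\quad ED_1^2\lesssim s^2 .
$$
We use $|Y_g|^q\le(D/R)^{4\iota}\mathbf 1\{D>\bar R\}$ and split the expectation according to $M$.

- On $\{M=0\}$, the contribution is at most $E[(D_1/R);D_1>\bar R]=o(\rho)$.
- On $\{M\ge2\}$, the contribution is $\preceq\rho^2$. Indeed $EM\preceq\rho$, and given $M$ the points divided by $s$ are independent with bounded moments of order $4\iota<\alpha$.
- On $\{M=1\}$, let $yR$ be the point. The range $y\le\frac12$ contributes $\preceq n^{-b}\rho$. For $y>\frac12$, the intensity is at most $C\rho y^{-1-\alpha}dy$, and the conditional expectation is at most $Cy^{4\iota}$. It tends to zero for each $y\neq1$, because $D_1/R\to0$ in $L^2$ and $\bar R/R\to1$. Dominated convergence gives $o(\rho)$. ∎

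By Lemma 3 and (A.2),
$$
\begin{gathered}
E|Y_g|^q\lesssim\rho\|g\|^q,\qquad P(D>\bar R)\sim\rho/\alpha,\\
EY_g^2\sim\operatorname{Var}Y_g\sim v^\top\mathbf i_n(x)v .
\end{gathered}\tag{A.9}
$$
Since $Y_g$ is a function of $Z$, Lemmas 2 and 3 combine as follows. If $\|f\|\lesssim\|g\|$ and $\|(f-g)\mathbf 1_{(R,\infty)}\|=o(\|g\|)$, then
$$
\big\|E[I(f)\mid Z]-(Y_g-EY_g)\big\|_2^2=o(1)\,v^\top\mathbf i_n(x)v . \tag{A.10}
$$
By (A.2), this applies to $f=v^\top\partial_\theta\log\Pi$. For this $f$, the variable $E[I(f)\mid Z]$ is the one-step score in direction $v$.

**Lemma 4.** *With the threshold held fixed,*
$$
\mathbf i_n(x)^{-1/2}\,(\partial_\theta E_xY_1)\,\mathbf i_n(x)^{-1/2}\to\mathrm{Id},
$$
$$
s\,|\partial_\delta E_xv^\top Y_1|+|\partial_\sigma E_xv^\top Y_1|+\sqrt n\,|\partial_{\beta_2}E_xv^\top Y_1|\lesssim\varepsilon^{1/4}\{v^\top\mathbf i_n(x)v\}^{1/2}.
$$

*Proof.* The derivative of an expectation is the covariance with the score. The first claim thus follows from (A.9) and (A.10).

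For the second, we may use the score of any enlarged observation. By Hölder's inequality and (A.9), each derivative is at most $C\rho^{3/4}\|g\|$ times the $L^4$ norm of that score.

For $\delta$, reveal $(N,G)$. The score is $\log G-E[\log G\mid N]$. Its conditional fourth moment is $O((1+N)^{-2})$, so its norm is $O(1/s)$.

For $\sigma$ and $\beta_2$, reveal $\kappa G$ and the points $\kappa\xi_j$. The points have intensity $c\Delta y^{-1-\alpha}K(y/\kappa)$. By (A.2), they contribute $O(1)$ for $\sigma$ and $O(\Delta)$ for $\beta_2$. By (A.4), the score of $\kappa G$ is $O(1+d^2)$ for $\sigma$ and $O(\Delta(1+d^2+d\sqrt u))$ for $\beta_2$. By (A.3), the norms are $O(1)$ and $O(\sqrt\Delta)$.

The claim now follows from (A.8) and $\rho\lesssim\varepsilon$. ∎

### A5 Pilot estimators and the central limit theorem

Let $s_i$ and $\rho_i$ be the values of $s$ and $\rho$ at $x=X_{t_{i-1}}$, and put $U_n=\sum_is_i^{-2}$. Let $\Theta_n$ be the ball of radius $2(\log n)^{-2}$ around $\theta$.

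**Lemma 5.**

*(a) We have $\hat\sigma-\sigma=O_p(n^{-1/2})$ and $\tilde\theta-\theta=O_p(n^{-b})$.*

*(b) With probability tending to one, $\hat\delta$ maps $\Theta_n$ into a fixed compact subset of $(0,\infty)$ and has Lipschitz constant $O(\varepsilon\log n)$ there. Moreover $\sqrt{U_n}\,|\hat\delta(\theta)-\delta|=O_p(n^\eta)$ for every $\eta>0$.*

*Proof.* (a) Put $z=\sqrt\Delta\log n$. By the exponential martingale inequality, all increments of $X-J$ are at most $z$ in absolute value with probability tending to one. On this event, the numerator of $\hat\sigma^2$ differs from the realized variance of $X-J$ by at most $2z\sum_i(\Delta_i^nJ\wedge z)$. This bound has mean $O(z^{2-\alpha})=o(\sqrt\Delta)$. That realized variance and $\sigma^2\Delta\sum_iX_{t_{i-1}}$ both equal $\sigma^2\int_0^TX_tdt+O_p(\sqrt\Delta)$.

On the same event, $C_n(y)$ lies between the numbers of increments of $J$ above $y+z$ and above $y-z$. These numbers are binomial, and the stable tail expansion gives $P(J_\Delta>y)=(c/\alpha)\Delta y^{-\alpha}\{1+O(\Delta y^{-\alpha})\}$. Hence $C_n(y)=(cT/\alpha)y^{-\alpha}\{1+O_p(n^{-\alpha/8})\}$ for $y\asymp n^{-1/4}$, which proves (a).

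(b) For $x\le\Delta$, the expectation in (5) is bounded away from zero. By (2), its logarithm is Lipschitz in $\sigma$, and it changes by $O(\Delta)$ when the true $\beta_2$ is used. The logarithm depends on $\theta'$ through an additive term, free of $x$, of size $O(\varepsilon)$ and with gradient $O(\varepsilon\log n)$.

Apply Azuma's inequality along the successive elements of $\mathcal B_n$, with a union bound over their number. On $\{|\mathcal B_n|\ge\log^3n\}$, this gives
$$
\hat\delta(\theta)-\delta=O_p\big(\sqrt{\log n/|\mathcal B_n|}\big).
$$
The first assertions of (b) follow.

By (A.5), $EU_n\lesssim n^{1-q}$ for every $q<\delta\wedge1$. This proves the last assertion if $\delta\ge1$. If $\delta<1$, then $U_n$ is bounded on $\Omega_0^c$, while on $\Omega_0$ Lemma 1 gives $\Delta^{1-\delta}|\mathcal B_n|\to L_T/\delta>0$. The assertion follows on both events. ∎

By part (a) and the rounding, the threshold in (4) equals one of at most four deterministic admissible thresholds with probability tending to one. It therefore suffices to treat each deterministic admissible threshold, provided that the expansions obtained do not depend on it.

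**Lemma 6.** *For every admissible threshold,*
$$
A_n^\top\sum_i(Y_i-E_{i-1}Y_i)=A_n^\top\mathbf S_n+o_p(1),\qquad A_n^\top\sum_iY_iY_i^\top A_n\xrightarrow{P}\Sigma .
$$
*Moreover, $A_n^\top\mathbf S_n$ converges stably to a centered mixed normal vector with covariance $\Sigma$.*

*Proof.* The first claim follows from (A.10) and Theorem 1. Fix $v$ and put $\zeta_i=v^\top A_n^\top Y_i$. Since $|A_n|\preceq n^{-\alpha/4}$, (A.8) and (A.9) give
$$
\sum_iE_{i-1}\zeta_i^4\preceq n^{-\alpha/2}\,v^\top A_n^\top\mathbf I_nA_nv ,
$$
and so this sum tends to zero in probability. With (A.9), this proves the second claim.

For the third, we use Jacod and Protter (2012, Theorem 2.2.15). It gives stable convergence of a martingale difference array to a centered mixed normal law under three conditions:

1. The sums of conditional covariances up to each time converge in probability to a continuous process.
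2. The sums of conditional fourth moments tend to zero.
3. The sums of conditional covariances with the increments of $W$, and with those of every bounded martingale orthogonal to $W$, tend to zero.

The first condition follows from (A.9) and Theorem 1, whose proof applies on each interval $[0,t]$. The second was just checked.

We verify the third for every square-integrable martingale $M$ in the filtration of $(W,J)$. By martingale representation, density and the Cauchy–Schwarz inequality, two cases suffice. If $M$ is a Brownian integral with bounded integrand, then Hölder's inequality and (A.9) give
$$
\sum_iE_{i-1}|\zeta_i\Delta_i^nM|\lesssim\sqrt\Delta\sum_i\big(E_{i-1}|\zeta_i|^{4/3}\big)^{3/4}\lesssim\varepsilon^{1/4}\big(v^\top A_n^\top\mathbf I_nA_nv\big)^{1/2}\xrightarrow{P}0 .
$$
If $M$ is a compensated jump integral whose integrand is bounded and supported on jumps above a fixed size, then $\sum_iE_{i-1}|\Delta_i^nM|^{4/3}\lesssim1$. The same sum is then at most $C(\sum_iE_{i-1}\zeta_i^4)^{1/4}$, which tends to zero. ∎

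### A6 Proofs of Theorems 2–4

**Proof of Theorem 2.** By (2), an extra jump of size $y$ at time $\Delta-t$ adds to $X_\Delta$ an independent variable with Laplace transform $e^{-y\lambda_t}$. Call its law $Q_t(y,\cdot)$. It has mean $y(1+O(\Delta))$ and variance $O(y\Delta)$. Since $r_n(x)/\Delta\to\infty$, it is concentrated at $y(1+o(1))$ when $y$ is a fixed multiple of $r_n(x)$. Also by (2), the intensity of the points $\kappa\xi_j$ is the restriction to $(0,\infty)$ of
$$
\int_0^\Delta\!\!\int_0^\infty Q_t(y,\cdot)\,cy^{-1-\alpha}dy\,dt . \tag{A.11}
$$

(a) The events $i\in\mathcal J_n$ and $i\in\hat{\mathcal J}_n$ both have conditional probability $(1+o(1))\rho_i/\alpha$. For fixed $z>1$, an extra jump of size $zr_n(x)$ is flagged with probability tending to one, because $(G-u)/R\to0$ and $S\ge0$. The Mecke formula for the jumps of $J$ and dominated convergence show that $i\in\mathcal J_n\setminus\hat{\mathcal J}_n$ has conditional probability $o(\rho_i)$. The same then holds for the symmetric difference. Sum over $i$ and apply Theorem 1.

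(b) The event $i\in\mathcal J_n^\eta$ has conditional probability $(\eta^{-\alpha}-1+o(1))\rho_i/\alpha$, which gives the first claim.

Let $\varpi_i$ be the probability of this event given all the observations. By the Markov property, it depends only on $(X_{t_{i-1}},X_{t_i})$. By the Mecke formula, in rescaled units,
$$
\varpi_i\le(p*\Pi')(Z)/p(Z),
$$
where $\Pi'$ is the part of (A.11) coming from $y\in(\eta r_n,r_n]$.

On $(\eta R/2,R]$ we have $\Pi'\le\Pi$, and outside this interval $\Pi'$ has mass $o(\rho_i)$. Thus $\varpi_i$ is bounded by the sum of $E[I(\mathbf 1_{(\eta R/2,R]})\mid Z]$, a constant of order $\rho_i$, and a nonnegative variable of mean $o(\rho_i)$. Since $\varpi_i\le1$, Lemma 2 yields $E_{i-1}\varpi_i^2=o(\rho_i)$.

Hence $\sum_i\varpi_i^2=o_p(|\mathcal J_n|)$. Given the observations, the mean of $|\mathcal S_n\cap\mathcal J_n^\eta|$ is
$$
\sum_{i\in\mathcal S_n}\varpi_i\le\Big(|\mathcal S_n|\sum_i\varpi_i^2\Big)^{1/2}.
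$$
The conditional Markov inequality completes the proof. ∎

**Proof of Theorem 3.** By (A.6) and (A.8), the smallest eigenvalue of $\mathbf I_n$ satisfies
$$
n^{\alpha/2}+\varepsilon U_n\preceq\sum_i\rho_i\preceq\lambda_{\min}(\mathbf I_n). \tag{A.12}
$$

Move the nuisance parameters along the segment from $(\sigma,\delta,\beta_2)$ to $(\hat\sigma,\hat\delta(\theta),0)$. By Lemma 5, with probability tending to one the segment stays in a compact set and the threshold stays admissible. Lemma 4 and the Cauchy–Schwarz inequality give
$$
\Big|\mathbf I_n^{-1/2}\Big\{\mathbf F_n(\theta)-\sum_i(Y_i-E_{i-1}Y_i)\Big\}\Big|\lesssim\varepsilon^{1/4}\Big\{\sqrt{U_n}\,|\hat\delta(\theta)-\delta|+\sqrt n\,|\hat\sigma-\sigma|+1\Big\}.
$$
The right side tends to zero in probability by Lemma 5. By Lemma 6,
$$
\mathbf I_n^{-1/2}\mathbf F_n(\theta)=\mathbf I_n^{-1/2}\mathbf S_n+o_p(1)=O_p(1).
$$

Replacing $(\theta,\sigma)$ by $(\theta',\hat\sigma)$ with $\theta'\in\Theta_n$ changes each quadratic form $\mathbf i_n(x)$ by a factor $1+o_p(1)$, uniformly. So Lemma 4 gives, uniformly for $\theta',\theta''\in\Theta_n$,
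$$
\big|\mathbf I_n^{-1/2}\{\mathbf F_n(\theta')-\mathbf F_n(\theta'')\}+\mathbf I_n^{1/2}(\theta'-\theta'')\big|\le o_p(1)\,\big|\mathbf I_n^{1/2}(\theta'-\theta'')\big| . \tag{A.13}
$$
Here the dependence through $\hat\delta$ contributes at most $C\varepsilon^{5/4}\sqrt{U_n}\,|\theta'-\theta''|\log n$, which is negligible by (A.12).

By (A.13), $\mathbf F_n$ has at most one root in $\Theta_n$, and $\theta'\mapsto\theta'+\mathbf I_n^{-1}\mathbf F_n(\theta')$ is a contraction for the norm $|\mathbf I_n^{1/2}\cdot|$. With probability tending to one, this map sends the set $\{|\mathbf I_n^{1/2}(\theta'-\theta)|\le\log n\}$ into itself. By (A.12) and Lemma 5, this set lies in the ball used in (6), and that ball lies in $\Theta_n$.

The root therefore exists and is unique, and
$$
\mathbf I_n^{1/2}(\hat\theta_n-\theta)=\mathbf I_n^{-1/2}\mathbf S_n+o_p(1). \tag{A.14}
$$
This expansion does not depend on the admissible threshold. Finally, $\hat{\mathcal I}_n$ is the Schur complement of the $(1,1)$ entry of $\sum_iY_iY_i^\top$. Both claims now follow from Lemma 6 and Theorem 1. ∎

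**Proof of Theorem 4.** By passing to subsequences, assume $v_n\to v$. Let $\Pi_n$ be the intensity at $\theta+A_nv_n$. Put $f=\Pi_n/\Pi-1$ and $g(w)=(A_nv_n)^\top\phi(\kappa w)$. Then $\|g\|\preceq n^{-\alpha/4}$, and by (A.2),
$$
\log\{1+f(w)\}=g(w)+O\big(\|g\|\{(w^{-1}\wedge1)+\Delta\}\big).
$$
Hence $f$ satisfies the conditions of (A.10). Also
$$
\mathsf q:=\int f^2\Pi\preceq\varepsilon n^{-\alpha/2}.
$$

The one-step likelihood ratio is $E[\mathcal E\mid Z]$, where $\mathcal E=e^{-\int f\Pi}\prod_j\{1+f(\xi_j)\}$. We have $E\mathcal E^2=e^{\mathsf q}$ and $E\,\mathcal EI(f)=EI(f)^2=\mathsf q$. Therefore
$$
\|\mathcal E-1-I(f)\|_2^2=e^{\mathsf q}-1-\mathsf q\preceq n^{\alpha-2}.
$$
These errors sum to $o(1)$ over the $n$ steps.

Write the $i$-th likelihood ratio as $1+\Lambda_i$, so that $E_{i-1}\Lambda_i=0$. By (A.10),
$$
\sum_iE_{i-1}\big|\Lambda_i-v_n^\top A_n^\top(Y_i-E_{i-1}Y_i)\big|^2\xrightarrow{P}0 .
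$$
Lemma 6 and the fourth-moment bound in its proof now give
$$
\sum_i\Lambda_i=v_n^\top A_n^\top\mathbf S_n+o_p(1),\qquad\sum_i\Lambda_i^2\xrightarrow{P}v^\top\Sigma v,\qquad\max_i|\Lambda_i|\xrightarrow{P}0 .
$$
Expanding $\sum_i\log(1+\Lambda_i)$ proves the likelihood expansion.

For the first inequality, we use the local asymptotic minimax theorem for mixed normal limits (Jeganathan, 1983; Le Cam and Yang, 2000, Chapter 6). If the limiting information $\Sigma'$ is almost surely positive definite, the local minimax risk for a bounded bowl-shaped loss is at least the expected loss of a centered mixed normal vector with covariance $\Sigma'^{-1}$.

To allow for $\Sigma=0$, give the statistician an additional independent observation with law $N(v,\eta^{-1}\mathrm{Id})$. The information becomes $\Sigma'=\Sigma+\eta\,\mathrm{Id}$. Apply the theorem to the loss $z\mapsto\mathbf 1\{|z_2|>t\}$. As $\eta\downarrow0$, we have $1/(\Sigma'^{-1})_{22}\to\mathcal I$, and the first inequality follows.

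For the second inequality, let $\mathcal C_n$ be the event $\sqrt{a_n}\,|\hat\alpha_n-(\theta+A_nv_n)_2|\le t$. On $\{\Sigma\ne0\}$, (A.14) gives
$$
\sqrt{a_n}\,\{\hat\alpha_n-(\theta+A_nv_n)_2\}=(\Sigma^{-1}A_n^\top\mathbf S_n-v)_2+o_p(1).
$$
Let $\zeta$ be conditionally $N(0,\Sigma)$. The likelihood expansion, stable convergence and Fatou's lemma yield
$$
\liminf_nP^n_{\theta+A_nv_n}(\mathcal C_n)\ge E\Big[e^{v^\top\zeta-v^\top\Sigma v/2};\ \Sigma\neq0,\ |(\Sigma^{-1}\zeta-v)_2|<t\Big]=P\big(|\mathcal N|\le t\sqrt{\mathcal I}\big).
$$
The equality is the Gaussian shift formula. Since the bounded sequence $v_n$ was arbitrary, the bound is uniform over $|v|\le H'$. ∎
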